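# Minimax Optimal Two-Sample Tests When the Kernel Must Be Learned from Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature test samples its features from the spectral distribution of a chosen kernel. Existing minimax guarantees assume that the likelihood ratio is smooth with respect to this kernel, or to one of finitely many candidates. We study the case where the right spectral distribution is unknown, and is only assumed to have density at most $W$ with respect to the sampling distribution. For smoothness $\theta>\frac12$ and eigenvalue decay exponent $\beta$, we determine the minimax separation boundary up to constants, in the worst case over bounded feature maps. There is a threshold at $W=n^{1/(1+4\theta\beta-2\theta)}$, where $n$ is the sample size. Below it, the sampling kernel is already optimal. Above it, and up to an explicit logarithm, the boundary is that of a known kernel with $\beta$ replaced by $\beta-\frac12$. A polynomial-time random feature test attains this boundary under arbitrary correlation between the features, and uses the smallest possible order of features. Beyond the threshold, no test based on the exact Gram matrix of the sampling kernel attains it. Random features can therefore be more powerful than the kernel they approximate.

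## 1 Introduction

Kernel two-sample tests decide whether two distributions $P$ and $Q$ agree by comparing their embeddings in a reproducing kernel Hilbert space (Gretton et al., 2012). Hagrass et al. (2024) showed that spectral regularization of the maximum mean discrepancy (MMD) gives the minimax separation boundary $n^{-4\theta\beta/(4\theta\beta+1)}$. Here $\theta$ measures the smoothness of the likelihood ratio relative to the kernel's integral operator, whose eigenvalues decay like $i^{-\beta}$. Mukherjee and Sriperumbudur (2025) proved that this boundary is preserved when a kernel
$$K(x,y)=\int\varphi(x,\omega)\varphi(y,\omega)\,d\Xi(\omega)$$
is replaced by sufficiently many random features drawn from $\Xi$ (Rahimi and Recht, 2007).

Since smoothness is relative to the kernel, these guarantees depend on a good choice of $\Xi$. Mukherjee and Sriperumbudur address this by a union test over finitely many kernels. Their features, however, contain much more. A single sample from $\Xi$ can be reweighted to approximate any kernel
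$$K_w(x,y)=\int\varphi(x,\omega)\varphi(y,\omega)\,w(\omega)\,d\Xi(\omega),\qquad 0\le w\le W,\quad\int w\,d\Xi=1. \tag{1}$$
This family is in general infinite-dimensional. If $\Xi$ is the uniform mixture of $W$ spectral distributions, it contains every convex combination of the corresponding kernels. If $K$ is Gaussian, it contains anisotropic Gaussian kernels and kernels concentrated on arbitrary sets of frequencies of probability at least $1/W$. The purpose of this paper is to find the price of not knowing $w$.

### 1.1 Contributions

Put $\beta'=\beta-\frac12$, and define
$$W_n=n^{\frac1{1+4\theta\beta'}},\qquad \Delta_{\rm fix}(W)=\left(\frac{W^{1/(2\beta)}}{n}\right)^{\frac{4\theta\beta}{4\theta\beta+1}},$$
$$\Delta_*=\begin{cases}\Delta_{\rm fix}(W),& W\le W_n,\\[4pt] \left(\dfrac{[\log(eW/W_n)]^{1/(2\beta')}}{n}\right)^{\frac{4\theta\beta'}{4\theta\beta'+1}},& W>W_n.\end{cases} \tag{2}$$

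(i) *The minimax boundary.* When the kernels (1) have decay exponent $\beta$, the minimax separation boundary is of order $\Delta_*$ (Theorem 3). For tests that see only $l$ random features it is $\Delta_*+(W/l)^{2\theta}$. Apart from the logarithm in (2), the lower bound $\Delta_*$ holds for the Fourier features of every kernel with a spectral density, including the Gaussian, Laplace and Matérn kernels (Theorem 5).

(ii) *When learning the kernel helps.* For $W\le W_n$, the sampling kernel alone is optimal. For larger $W$, every test based on its exact Gram matrix still needs separation $\min\{1,\Delta_{\rm fix}(W)\}$. A quadratic statistic built from any other kernel is also suboptimal (Theorem 6).

(iii) *An adaptive, polynomial-time test.* The optimal test has explicit thresholds and needs no permutations. It adapts to $\theta$, $\beta$ and $W$ at the cost of a power of $\log\log n$ (Theorem 7).

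We also find the boundary, up to a logarithm, when fast decay is assumed only for the unknown kernel (Theorem 8).

For example, take $\theta=1$, $\beta=2$ and $W=n$. A known kernel gives the rate $n^{-8/9}$, and the exact sampling kernel cannot guarantee better than $n^{-2/3}$. Random features drawn from that same sampling kernel give $n^{-6/7}$, up to a logarithm.

### 1.2 Related work

Fast approximations of a test with a given kernel are also studied by Choi and Kim (2024), Chatalic et al. (2025) and Choi et al. (2026). Their aim is to match the exact test. Minimax adaptation over finite collections of kernels is treated by Schrab et al. (2023), Hagrass et al. (2024), Mukherjee and Sriperumbudur (2025, Theorem 12), and Hagrass and Sriperumbudur (2026). Jitkrittum et al. (2016) and Liu et al. (2020) learn features or kernels for testing. Biggs et al. (2023) take a soft maximum over a prior on kernels, and Sinha and Duchi (2016) reweight random features for prediction. These works do not determine a minimax boundary for the family (1).

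The closest rates come from sparse signal detection with independent coordinates. The logarithm in (2) is analogous to the one in Baraud (2002) and Collier et al. (2017); de la Concha (2026) studies a version with independent kernel tests. For orthonormal features and $\theta=\frac12$, the second exponent in (2) is the one known for $\ell_1$-bodies (Lepski and Spokoiny, 1999; Ingster and Suslina, 2003). Sums of hyperbolic cosines are classical test statistics in that setting. Extensions to regression, such as Arias-Castro et al. (2011), assume weakly correlated designs. Random features are typically strongly correlated, and their correlations depend on the unknown distributions. Our upper bound makes no assumption on them.

Several ideas in the proofs are borrowed:

- The first step of the test is a regularized D-optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970) for the leverage scores of Bach (2017).
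- Treating a low-dimensional part and a sparse remainder separately appears, for estimation, in Zhang (2013) and Chernozhukov et al. (2017).
- The prior in Lemma A.5 is a sparse superposition code (Joseph and Barron, 2012).
- The lower bound for Gram matrices uses an invariance argument of the kind given by Ng (2004).

Sections 2 and 3 fix the notation and the problem. Section 4 contains the test and the main results, and Section 5 gives the running time. Section 6 concludes. Proofs are in Section 7, with supporting lemmas in Appendix A.

## 2 Definitions, notations, and preliminaries

A *feature model* consists of standard Borel spaces $\mathcal X$ and $\Omega$, a measurable map $\varphi:\mathcal X\times\Omega\to[-1,1]$, and a probability measure $\Xi$ on $\Omega$. For $W\ge1$, let $\mathcal W$ be the set of weights in (1). The weight $w\equiv1$ gives the *sampling kernel* $K_1$. Any $w$ with $0\le w\le W$ and $\int w\,d\Xi\le1$ is dominated by a member of $\mathcal W$, namely a convex combination of $w$ and the constant $W$.

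Let $R=(P+Q)/2$ and $u=dP/dR-1$, so that $|u|\le1$ and $\int u\,dR=0$. Norms and inner products of functions on $\mathcal X$ are those of $L^2(R)$. With $\bar\varphi_\omega=\varphi(\cdot,\omega)-\int\varphi(x,\omega)\,dR(x)$, the centered integral operator of $K_w$ is
$$\mathcal T_w=\int\bar\varphi_\omega\otimes\bar\varphi_\omega\,w(\omega)\,d\Xi(\omega).$$
Its trace is at most one. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms.

The effective dimension of a positive trace-class operator is $d_\lambda(T)=\operatorname{Tr}[T(T+\lambda)^{-1}]$. It is increasing in $T$. For $\beta\ge1$,
$$\operatorname{rank}T\le k,\quad \operatorname{Tr}T\le k^{1-\beta}\quad\Longrightarrow\quad d_\lambda(T)\le\min\{k,k^{1-\beta}/\lambda\}\le\lambda^{-1/\beta}. \tag{3}$$
We write $\mathcal N(\lambda)=\sup_{w\in\mathcal W}d_\lambda(\mathcal T_w)$. For $T=\int\psi_\omega\otimes\psi_\omega\,d\pi(\omega)$, the ridge regression identity states that
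$$\lambda\langle y,(T+\lambda)^{-1}y\rangle=\min_{g\in L^2(\pi)}\Big\{\Big\|y-\int g(\omega)\psi_\omega\,d\pi\Big\|^2+\lambda\int g^2d\pi\Big\}. \tag{4}$$

Finally, put
$$\Psi(k,W)=\sqrt k\,\log(1+W/\sqrt k).$$
This function increases in both arguments, and $\frac12\min\{W,\sqrt k\}\le\Psi(k,W)\le W$. For $q\ge1$, both $\Psi(q^2k,W)$ and $\Psi(k,qW)$ are at most $q\Psi(k,W)$.

## 3 Problem setup

We observe independent samples $X_1,\dots,X_N\sim P$ and $Y_1,\dots,Y_M\sim Q$, with $M\le N\le DM$, and write $n=M$. Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A test *detects* a class of alternatives if it has level $\alpha$ whenever $P=Q$ and power at least $1-\delta$ throughout the class.

Fix $\theta>0$, $\beta\ge1$ and $c_1,c_2\ge1$. Let $\mathcal P_\Delta$ be the class of pairs $(P,Q)$ such that:

- **(a)** $u=\mathcal T_w^\theta f$ for some $w\in\mathcal W$ and some $f$ with $\|f\|\le c_1$;
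- **(b)** $\mathcal N(\lambda)\le c_2\lambda^{-1/\beta}$ for all $\lambda>0$;
- **(c)** $\|u\|^2\ge\Delta$.

For $W=1$ this is the class of Hagrass et al. (2024), with the decay imposed as an upper bound. Condition (b) is automatic for $\beta=1$. For $\beta>1$ it holds, with a suitable $c_2$, when the eigenvalues of the $\mathcal T_w$ are uniformly $O(i^{-\beta})$.

As an example, take the periodic features $(1+|\xi|)^{-q}\cos(\xi^\top x+\xi_0)$ with $\xi\in\mathbb Z^d$. Frequencies $|\xi|\le F$ contribute rank $O(F^d)$, and the others contribute trace at most $F^{-2q}$. Hence (b) holds with $\beta=1+2q/d$ for every $R$, $\Xi$ and $W$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters. They never depend on $n$, $l$, $W$ or the feature model. In every lower bound, the feature model is known to the test.

## 4 The reweighted random feature test

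### 4.1 Construction of the test

Draw independent fair signs $\varepsilon_1,\dots,\varepsilon_n$. Set $Z_i=X_i$ if $\varepsilon_i=1$, and $Z_i=Y_i$ otherwise. Hagrass et al. (2024) use this device to sample from $R$; here the signs are kept as labels. The pairs $(Z_i,\varepsilon_i)$ are i.i.d., with $Z_i\sim R$ and $\mathbb E[\varepsilon_i\mid Z_i]=u(Z_i)$.

Draw $\omega_1,\dots,\omega_l$ independently from $\Xi$. With $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$, let
$$\phi(\omega)=n^{-1/2}\,\Pi\,(\varphi(Z_i,\omega))_{i\le n},\qquad\phi_j=\phi(\omega_j).$$
Define
$$\mathcal V=\Big\{v\in[0,W/l]^l:\sum_jv_j=1\Big\},\qquad\mathbf K_v=\sum_jv_j\phi_j\phi_j^\top,\qquad\mathbf K_0=\frac1l\sum_j\phi_j\phi_j^\top.$$
Fix $\lambda>0$ and put $\tau=\log(8/\alpha)$.

**Step 1: choose a pilot kernel without the labels.** Start from the uniform vector $v$. Compute
$$\mathbf K=\mathbf K_0+\mathbf K_v,\qquad S=\mathbf K(\mathbf K+\lambda)^{-1},\qquad G=I-S,\qquad\hat k=1+\operatorname{Tr}S.$$
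Stop if
$$\max_{v'\in\mathcal V}\sum_jv_j'\,\phi_j^\top G\phi_j\le2\lambda\hat k. \tag{5}$$
Otherwise take a maximizer $v'$, replace $v$ by $v+(v'-v)/(4\hat k)$, and repeat.

**Step 2: compute the regularized MMD statistic of the pilot kernel,**
$$\hat\eta=\varepsilon^\top S\varepsilon-\operatorname{Tr}S.$$

**Step 3: examine what the pilot leaves out of each feature.** Write $G\phi_j=\sigma_je_j$, with $\sigma_j\ge0$ and $\|e_j\|=1$. Put $t=[\tau+\log(1+W/\sqrt{\hat k})]^{1/2}$ and
$$\hat F=\frac1l\sum_{j=1}^l\sigma_j^2\Big[\cosh(t\,e_j^\top\varepsilon)-\prod_{i=1}^n\cosh(t\,e_{ji})\Big].$$

The test rejects $H_0:P=Q$ when
$$\hat\eta>2\sqrt{\hat k\tau}+2\tau\qquad\text{or}\qquad\hat F>\lambda\sqrt{\hat k}\,e^{2t^2}. \tag{6}$$

The pilot serves two purposes. By (5), the residuals $G\phi_j$ are small on average under every admissible weighting, including the unknown one. Their covariance also has operator norm at most $\lambda$, and this bound takes the place of independence in the analysis of $\hat F$.

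### 4.2 Level and power

**Theorem 1 (Level).** *For every feature model and all $n,l,\lambda,W$, the test (6) has level $\alpha$.*

**Theorem 2 (Separation boundary).** *Let $\theta>0$. There is $C=C(\theta,\delta,c_1)$ with the following property. Suppose that $(P,Q)$ satisfies (a) and (c), that $k\ge1+\mathcal N(\lambda)$, and that*

1. $n\lambda\ge64\log(eW)$,
2. $n\Delta\ge C(\sqrt{k\tau}+\tau)$,
3. $\Delta^{1/(2\theta)}\ge C\tau\lambda\,\Psi(k,W)$,
4. $l\ge CW\Delta^{-1/(2\theta)}$.

*Then the test (6) has power at least $1-\delta$.*

The inequality $\mathcal T_w\preceq W\mathcal T_1$ would give condition 3 with $W$ in place of $\Psi(k,W)$. The gain is that $\Psi$ grows only logarithmically once $W>\sqrt k$.

### 4.3 Minimax optimality

In the rest of Section 4 we assume that $\theta>\frac12$, that $n$ is large enough, and that $\log W\le n^{c_0}$. Here $c_0=c_0(\theta,\beta)>0$ is a small constant. In particular, $W$ may be any power of $n$.

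**Theorem 3 (Minimax separation boundary).**

*(i) For every feature model, the test (6) with $\lambda=(n\Delta_*)^{-2\beta}$ detects $\mathcal P_\Delta$ when $\Delta\ge C[\Delta_*+(W/l)^{2\theta}]$.*

*(ii) There is a feature model in which no test detects $\mathcal P_\Delta$ for $\Delta=c\Delta_*$.*

*(iii) There is a feature model in which no test that sees the data only through the values of $l$ random features detects $\mathcal P_\Delta$ for $\Delta=c\min\{1,W/l\}^{2\theta}$.*

For $\theta=\frac12$, the same statements hold with $\Delta_*\log^2(eW)$ in place of $\Delta_*$ in (i), and with $\lambda$ raised if necessary to $64\log(eW)/n$.

Under exponential decay, the known-kernel rate of Hagrass et al. (2024) is retained.

**Corollary 4 (Exponential decay).** *Replace (b) by $\mathcal N(\lambda)\le c_2\log(1+1/\lambda)$. With $\lambda=64\log(eW)/n$, the test (6) detects the resulting class when $\Delta\ge C[\sqrt{\log n}/n+(W/l)^{2\theta}]$.*

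The model in Theorem 3(ii) depends on $n$ and $W$. The next result shows that both exponents, and the threshold between them, already occur for ordinary Fourier features. A *Fourier model* has $\mathcal X=\mathbb R^d$ and $\varphi(x,(\xi_0,\xi))=\cos(\xi^\top x+\xi_0)$. The phase $\xi_0$ is uniform on $[0,2\pi]$, and the frequency $\xi$ is independent of it and has a Lebesgue density.

**Theorem 5 (Random Fourier features).** *In every Fourier model, no test detects $\mathcal P_\Delta$ for $\Delta=c\,\Delta_{\rm fix}(\min\{W,W_n\})$.*

This bound is a constant multiple of (2) with the logarithm removed.

### 4.4 Comparison with tests based on a fixed kernel

A *Gram test* is a possibly randomized function of the Gram matrix of $K_1$ on $(X_1,\dots,X_N,Y_1,\dots,Y_M)$. The exact spectral regularized test is a Gram test, whatever its regularizer, permutation threshold or aggregation over $\lambda$.

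A *quadratic test* rejects when $\sum_{i\ne j}H_{ij}\varepsilon_i\varepsilon_j>h$. The matrix $H$ and the threshold $h\ge0$ may be arbitrary functions of $Z_1,\dots,Z_n$ and of independent randomness. This allows any kernel chosen without the labels.

**Theorem 6 (Fixed kernels).**

*(i) If $W\le W_n$, then in every feature model some Gram test detects $\mathcal P_\Delta$ for $\Delta=C\Delta_*$.*

*(ii) If $W\ge2$, there is a feature model in which no Gram test detects $\mathcal P_\Delta$ for $\Delta=c\min\{1,\Delta_{\rm fix}(W)\}$.*

*(iii) In every Fourier model, every quadratic test has Type II error at least $1/2000$ somewhere on $\mathcal P_\Delta$, for $\Delta=c\,\Delta_{\rm fix}(\min\{W,n^{c_0}W_n\})$.*

When $W/W_n$ is a positive power of $n$, the bounds in (ii) and (iii) exceed $\Delta_*$ by a power of $n$. For $W\ge n^{2\beta}$, Gram tests can fail at a constant separation, while the test (6) still attains $\Delta_*$.

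### 4.5 Adaptation for the choice of parameters

**Theorem 7 (Adaptive test).** *Let $l\le n^{c_3}$ for a fixed $c_3$. Run the test (6) for all powers of two $\lambda\in[1/n,1]$ and $W\in[1,l]$, using the same features and dividing $\alpha$ equally among the runs. Reject if any run rejects. For every $\theta>\frac12$, $\beta\ge1$ and $1\le W\le l/2$, this test detects $\mathcal P_\Delta$ when*
$$\Delta\ge C\big[(\log\log n)^{3/2}\Delta_*+(W/l)^{2\theta}\big].$$

### 4.6 Decay assumed only for the unknown kernel

Condition (b) concerns the whole family. One may instead know only that the kernel in (a) has fast decay. For $\gamma\ge\beta$, let $\mathcal P_\Delta^\gamma\subset\mathcal P_\Delta$ be the subclass in which the weight in (a) also satisfies $d_\lambda(\mathcal T_w)\le c_2\lambda^{-1/\gamma}$ for all $\lambda>0$. When $\beta=1$, nothing is assumed about the other kernels. This is the direct analogue of the class in Theorem 12 of Mukherjee and Sriperumbudur (2025).

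**Theorem 8.** *Let $2\le W\le n^{c_3}$ for a fixed $c_3$, and put*
$$\Delta_\gamma=\min\Big\{\Delta_{\rm fix}(\min\{W,W_n\}),\ n^{-\frac{2\theta\gamma}{2\theta\gamma+1}}\Big\}.$$
*In every feature model, some test detects $\mathcal P^\gamma_\Delta$ for $\Delta=C\Delta_\gamma\log n$. There is a feature model in which no test detects it for $\Delta=c\Delta_\gamma$.*

The second term is the familiar rate for estimating $u$. Thus, up to logarithms, the additional decay helps only when it makes estimation faster than testing over the whole family.

## 5 Computational complexity

The test uses $nl$ feature evaluations. By Lemma A.1, Step 1 stops after at most $30/\lambda$ updates, which is fewer than $n$ under condition 1 of Theorem 2. The maximizer in (5) is found by sorting, so each update costs $O(n^3+n^2l+l\log l)$ operations. Steps 2 and 3 cost no more than one update. By Theorem 3, $l\asymp W\Delta_*^{-1/(2\theta)}\le Wn$ features suffice. The optimal boundary is therefore attained in time polynomial in $n$ and $W$. We have not tried to optimize this polynomial.

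## 6 Conclusion

An unknown spectral distribution costs at most half a unit of the decay exponent, up to a logarithm, and this cost is unavoidable once $W\ge W_n$. Beyond that threshold, the exact kernel test is no longer the right benchmark for random features, because averaging them into a kernel discards useful information.

Some questions remain open. We have not determined the boundary for $\theta<\frac12$, and our bounds differ by logarithms at $\theta=\frac12$ and in Theorems 5 and 8. The test that attains the estimation rate in Theorem 8 searches over subsets of features, and we do not know a polynomial-time substitute.

## 7 Proofs

Write $\mathbf u=(u_i)_{i\le n}=(u(Z_i))_{i\le n}$ and $a=\|\mathbf u\|^2$. In Sections 7.1 and 7.2, put
$$b_j=\sigma_j^2/l,\quad B=\sum_jb_je_je_j^\top,\quad z_j=e_j^\top\varepsilon,\quad m_j=e_j^\top\mathbf u,\quad\kappa_j=\prod_i\cosh(te_{ji})\le e^{t^2/2}.$$
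Note that $t^2\ge2$. Given the $Z_i$ and the features, the labels are independent with mean $\mathbf u$. Hoeffding's lemma and $\sinh^2y\le\cosh2y$ then give
$$\mathbb E[t^2\sinh^2(tz_j)]\le e^{3t^2+2t|m_j|}. \tag{7}$$

We use the following inequality of Hsu et al. (2012). For fair signs $\varepsilon$, a matrix $0\preceq S\preceq I$ and $x>0$,
$$\mathbb P\{\varepsilon^\top S\varepsilon>\operatorname{Tr}S+2\sqrt{x\operatorname{Tr}S^2}+2x\}\le e^{-x}. \tag{8}$$

For the lower bounds, fix $R$ and put a prior on mean-zero functions $u$ with $|u|\le1$. Let $P=(1+u)R$, $Q=(1-u)R$ and $\nu=N+M$. Under $P=Q=R$, the mixture likelihood ratio has second moment $\mathbb E(1+\langle u,u'\rangle)^\nu$, where $u'$ is an independent copy of $u$. Hence the average power of any level-$\alpha$ test is at most
$$\alpha+\tfrac12\big(\mathbb Ee^{\nu\langle u,u'\rangle}-1\big)^{1/2}. \tag{9}$$

### 7.1 Proof of Theorem 1

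Under $H_0$, the labels are fair signs independent of the $Z_i$ and the features. Condition on the latter. By (8), the first event in (6) has probability at most $e^{-\tau}$. The statistic $\hat F$ has mean zero. By Lemma A.4 and (7), its variance is at most $\lambda^2\hat ke^{3t^2}$. The second event therefore has probability at most $e^{-t^2}\le e^{-\tau}$, and $2e^{-\tau}\le\alpha$. ∎

### 7.2 Proof of Theorem 2

Take $\delta'=\delta/1000$ and the quantities $\mu,p_j,g_j,\mathbf h$ from Lemma A.3. The number $\mu$ is a constant multiple of $\Delta^{1/(2\theta)}$, so condition 4 gives $l\ge W/\mu$.

By Chebyshev's inequality, $a\ge n\|u\|^2/2$ except with probability $4/(n\Delta)$. By Markov's inequality, the random variable in (17) is at most $n\|u\|^2/32$ except with probability $32/n+64\delta'$. Also $\mathbb E\sum_jp_j=1$, and $\mathbb E\hat k\le25k$ by Lemma A.2. Condition 2 makes $n\ge n\Delta$ large. Thus, for some $C_\delta\ge1$, with probability at least $1-\delta/2$,
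$$a\ge\frac{n\Delta}2,\quad\|\mathbf u-\mathbf h\|^2\le\frac a{16},\quad n\sum_jp_jg_j^2\le\frac a\mu,\quad\sum_jp_j\le C_\delta,\quad\hat k\le C_\delta k. \tag{10}$$
Fix $Z_i$ and features satisfying (10). It remains to show that the conditional power is at least $1-\delta/2$.

**Case 1: $\mathbf u^\top S\mathbf u\ge a/4$.** The entries of $\phi_j$ are at most $2/\sqrt n$ in absolute value, so
$$S_{ii}\le\mathbf K_{ii}/\lambda\le8/(n\lambda)\le1/8.$$
Let $S^\circ$ be $S$ with its diagonal removed. Then $\|S^\circ\|\le1$, and $\hat\eta=\varepsilon^\top S^\circ\varepsilon$ has mean at least $a/8$. Its variance is at most
$$4\|S^\circ\mathbf u\|^2+2\|S^\circ\|_{\rm HS}^2\le4a+2\hat k.$$
By condition 2 and Chebyshev's inequality, $\hat\eta$ exceeds its threshold with probability at least $1-\delta/2$.

**Case 2: $\mathbf u^\top S\mathbf u<a/4$.** Here
$$\sqrt n\sum_jp_jg_j\sigma_jm_j=\mathbf u^\top G\mathbf h\ge\mathbf u^\top G\mathbf u-\sqrt a\,\|\mathbf u-\mathbf h\|\ge a/2.$$
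The Cauchy–Schwarz inequality and (10) give the first bound in
$$\sum_jp_j\sigma_j^2m_j^2\ge\frac{a\mu}4,\qquad\sum_jp_j\sigma_j^2\le2C_\delta\lambda\hat k. \tag{11}$$
The second follows from (5), because $\sigma_j^2\le\phi_j^\top G\phi_j$ and $p/C_\delta$ is dominated by a member of $\mathcal V$.

We have $p_j\sigma_j^2\le Wb_j$, and $B\preceq\lambda S$ by Lemma A.4. So (11) gives
$$a\mu/4\le W\mathbf u^\top B\mathbf u\le W\lambda a/4,$$
that is, $\mu\le W\lambda$. By condition 3, this forces $W>\sqrt k$, and hence $\Psi(k,W)\ge\sqrt k/2$. Consequently,
$$t^2\hat k=\tau\hat k+\sqrt{\hat k}\,\Psi(\hat k,W)\le3C_\delta\tau\sqrt k\,\Psi(k,W).$$
Conditions 2 and 3 now yield
$$a\mu\ge C'\lambda t^2\hat k,\qquad\mu\ge C'\lambda\sqrt{\hat k}, \tag{12}$$
where $C'$ can be made as large as needed by increasing $C$. Put $L=32/\delta$ and $J=\{j:|m_j|>Lt\}$. We bound the two parts of $\hat F=\sum_jb_j[\cosh(tz_j)-\kappa_j]$ separately.

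*Features in $J$.* By (11) and (12),
$$\Sigma:=\sum_{j\in J}b_jm_j^2\ge\frac1W\Big(\frac{a\mu}4-2C_\delta L^2t^2\lambda\hat k\Big)\ge\frac{a\mu}{8W}.$$
For $j\in J$, Chebyshev's inequality gives $\mathbb P\{|z_j|<|m_j|/2\}\le4/m_j^2\le2/L^2$. By Markov's inequality, with probability at least $1-\delta/4$ the indices with $|z_j|\ge|m_j|/2$ carry at least half of $\Sigma$. For these indices,
$$\cosh(tz_j)\ge\tfrac12e^{t|m_j|/4}e^{t|m_j|/4}\ge\tfrac12e^{8t^2}\,\frac{t^2m_j^2}{32}\ge4e^{4t^2}m_j^2.$$
Also $\kappa_j\le e^{4t^2}m_j^2$ for all $j\in J$. Since $e^{t^2}\ge W/\sqrt{\hat k}$, the contribution of $J$ is at least
$$e^{4t^2}\Sigma\ge e^{3t^2}\frac{a\mu}{8\sqrt{\hat k}}\ge\frac{C'}{16}\,e^{3t^2}\lambda\big(a+\sqrt{\hat k}\big). \tag{13}$$

*Features outside $J$.* We replace $z\mapsto\cosh(tz)$ by a convex minorant $\psi_j$.

If $|m_j|\le t$, keep $\psi_j(z)=\cosh(tz)$. With $y_i=u_i\tanh(te_{ji})$, the arithmetic–geometric mean inequality gives
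$$\mathbb E\psi_j(z_j)=\frac{\kappa_j}2\Big[\prod_i(1+y_i)+\prod_i(1-y_i)\Big]\ge\kappa_j\prod_i(1-y_i^2)^{1/2}\ge\kappa_j\Big(1-t^2\sum_iu_i^2e_{ji}^2\Big).$$

If $|m_j|>t$, let $\psi_j$ be the tangent line at $z=t\operatorname{sign}(m_j)$. Then
$$\mathbb E\psi_j(z_j)=\psi_j(m_j)\ge\cosh(t^2)\ge e^{t^2/2}\ge\kappa_j.$$

The mean of $\sum_{j\notin J}b_j[\psi_j(z_j)-\kappa_j]$ is therefore at least
$$-t^2e^{t^2/2}\sum_iu_i^2B_{ii}\ge-e^{2t^2}\lambda a.$$
In both cases $\mathbb E\psi_j'(z_j)^2\le e^{5t^2}$, by (7) in the first and directly in the second. By Lemma A.4, with probability at least $1-\delta/4$ these features contribute at least
$$-e^{2t^2}\lambda a-2\delta^{-1/2}e^{5t^2/2}\lambda\sqrt{\hat k}.$$
Adding (13) gives $\hat F>\lambda\sqrt{\hat k}\,e^{2t^2}$ when $C'$ is large enough. ∎

### 7.3 Proofs of Theorem 3 and Corollary 4

Put $A=n\Delta_*$, so that $A\ge n^{1/(1+4\theta\beta)}$.

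- If $W\le W_n$, then $W\le A$ and $\Delta_*^{1/(2\theta)}=WA^{-2\beta}$.
- If $W>W_n$, put $L_0=\log(eW/W_n)$. Then $A=W_nL_0^{2\theta/(1+4\theta\beta')}$, so $\log(1+W/A)\asymp L_0$ and $\Delta_*^{1/(2\theta)}=A^{1-2\beta}L_0$.

In both cases,
$$\Delta_*^{1/(2\theta)}\asymp A^{-2\beta}\,\Psi(A^2,W),\qquad nA^{-2\beta}\asymp\frac{A^{(2\theta-1)(2\beta-1)}}{\log^{2\theta}(1+W/A)}. \tag{14}$$

**(i)** Apply Theorem 2 with $\lambda=A^{-2\beta}$ and $k=1+c_2A^2$. The second relation in (14) gives condition 1 when $c_0$ is small. The first gives condition 3, and conditions 2 and 4 are immediate. For $\theta=\frac12$, (14) shows that raising $\lambda$ to meet condition 1 multiplies it by at most $C\log^2(eW)$. This proves the remark after the theorem.

**(ii)** For small $c_0$ we have $\frac12\le\Psi(A^2,W)\le A^2$. Set
$$b=\lceil\Psi(A^2,W)\rceil,\quad s=\lceil A^2/b\rceil,\quad k=sb,\quad V=\lfloor W\rfloor,\quad\sigma^2=k^{1-\beta}.$$
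Then $A^2\le k\le3A^2$ and $b\le4\Psi(k,V)$. Take the functions and the prior of Lemma A.5, and let $\Xi$ be uniform on the $sV$ features $\sigma f_{j,m}$. Condition (b) holds by (3).

For a draw $u$ from the prior, let $w$ equal $V$ on its $s$ active features and zero elsewhere. Then $w\in\mathcal W$ and $\mathcal T_wu=(\sigma^2/s)u$. By (14),
$$\sigma^2/s=bk^{-\beta}\asymp\Delta_*^{1/(2\theta)}.$$
For $\Delta=c\Delta_*$ with $c$ small, we thus have $\Delta\le(\sigma^2/s)^{2\theta}\le1/s$. This gives (a) and $|u|\le1$. Finally, $\nu\Delta/\sqrt k\le c(D+1)$, so Lemma A.5 and (9) complete the proof.

**(iii)** Let $R$ be uniform on $\{-1,1\}$ and $\varphi(x,\omega)=x\omega$. Let $\omega$ be Bernoulli with parameter $p=\min\{c'/l,1/W\}$, where $0<c'<1-\alpha-\delta$. A weight with $w(1)=W$ gives the eigenvalue $pW$. Hence $u(x)=(pW)^\theta x$ defines a member of $\mathcal P_\Delta$ with $\Delta=(pW)^{2\theta}$. With probability at least $1-c'$, all sampled features vanish identically. The power is therefore at most $\alpha+c'<1-\delta$.

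For Corollary 4, take $k\asymp\log n$ in Theorem 2. Then $\lambda\Psi(k,W)\lesssim n^{2c_0-1}\sqrt{\log n}$, which is $o(n^{-1/(2\theta)})$ for small $c_0$. All four conditions follow. ∎

### 7.4 Proof of Theorem 5

We give the construction for any $1\le W'\le\min\{W,n^{c_0}W_n\}$, since it is used again in Section 7.5. Put
$$A=n\Delta_{\rm fix}(W'),\quad b=\max\{1,\lfloor W'/2\rfloor\},\quad s=\lceil A^2/b\rceil,\quad k=sb,\quad\sigma^2=\tfrac14(2k)^{1-\beta}.$$
Since $\theta>\frac12$, $W_n^{2\beta}$ is a power of $n$ with exponent below one. For small $c_0$ we therefore have $W'\le A^2$ and $A^{2\beta}\le n$. It follows that
$$k\asymp A^2,\qquad k/\sigma^2\lesssim n,\qquad\sigma^2/s\asymp\Delta_{\rm fix}(W')^{1/(2\theta)}. \tag{15}$$

**Toeplitz matrices.** Split the circle into equal arcs $I_1,\dots,I_k$. Let $T_m$ be the $k\times k$ matrix whose $(i,i')$ entry is the average of $\cos((i-i')\vartheta)$ over $\vartheta\in I_m$. Each $T_m$ is positive definite with unit diagonal, and $\sum_mT_m=kI$.

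The Dirichlet kernel of length $k$ has modulus at least $2k/\pi$ on $[-\pi/k,\pi/k]$. Evaluating the quadratic form of $T_m$ at the complex exponential with the midpoint frequency thus gives $\|T_m\|\ge2k/\pi^2\ge k/5$.

Divide the arcs into $s$ groups of size $b$. Choose $m_j$ uniformly from group $j$, independently over $j$, and let $T=s^{-1}\sum_jT_{m_j}$. Then
$$T\preceq bI,\qquad\operatorname{Tr}T=k,\qquad\operatorname{Tr}T^2\ge kb/25,\qquad\mathbb ET=I.$$
Eigenvalues below $b/50$ contribute at most $kb/50$ to $\operatorname{Tr}T^2$. So at least $r=\lceil s/50\rceil$ eigenvalues are at least $b/50$. The projection $E$ onto $r$ leading eigenvectors satisfies $E\preceq50T/b$.

**The distribution and the weights.** For a large integer $L$, let $x_{i,\pm}$ be the point with first coordinate $L(i\pm L)$ and all other coordinates zero, where $1\le i\le k$. Let $R$ put mass $\sigma^2/(2k)$ on each of these points and the remaining mass at the origin. Every $\mathcal T_w$ has rank at most $2k$ and trace at most $4\sigma^2$, so (b) holds by (3).

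Let $w$ be the normalized indicator of $\{L\xi_1\bmod2\pi\in\bigcup_jI_{m_j}\}$. As $L\to\infty$, the variable $L\xi_1\bmod2\pi$ tends to the uniform law in total variation; this follows by approximating the density of $\xi_1$ by step functions. The selected set therefore has probability tending to $1/b$, and $w\in\mathcal W$ for large $L$. When $b=1$, simply $w\equiv1$.

By the Riemann–Lebesgue lemma, the matrix of $K_w$ on the support of $R$ tends to $\frac12(1\oplus T\oplus T)$. Let $\mathcal F$ be the $k$-dimensional space of functions with $f(0)=0$ and $f(x_{i,\pm})=\pm f_i$. These have mean zero and $\|f\|^2=(\sigma^2/k)\sum_if_i^2$. The limit of $\mathcal T_w$ acts on $\mathcal F$ as $\sigma^2T/(4k)$, and it is invertible on the mean-zero functions.

**The prior.** Let $f^{(1)},\dots,f^{(r)}\in\mathcal F$ be the orthonormal functions given by the chosen eigenvectors. With fair signs $\zeta_i$ and $\Delta=c\,\Delta_{\rm fix}(W')$, set
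$$u=\sqrt{\Delta/r}\,\sum_{i\le r}\zeta_if^{(i)}.$$
The corresponding limiting eigenvalues are at least $\sigma^2/(200s)$. By (15), for small $c$ the limit of $\|\mathcal T_w^{-\theta}u\|$ is at most $\frac12$. The prior has finite support, so (a) holds on all of it for one large $L$. Since $E_{ii}\le50/b$, we also have $\|u\|_\infty^2\le50s\Delta/\sigma^2\lesssim c$. The prior is thus supported on $\mathcal P_\Delta$.

**The second moment.** Now take $W'=\min\{W,W_n\}$. Then $W'\le A$, so $b\le s$. For two independent draws,
$$\nu\langle u,u'\rangle=y\,\zeta^\top O\zeta',\qquad y=\nu\Delta/r,\qquad y^2\lesssim c^2b/s,$$
where $O$ is the matrix of inner products between the two orthonormal systems. We have $\|O\|\le1$ and
$$\|O\|_{\rm HS}^2=\operatorname{Tr}(EE')\le2500\sum_jg(m_j),\qquad g(m)=k^{-2}\sum_{j'}\operatorname{Tr}(T_mT_{m'_{j'}}).$$
Since $\sum_mT_m=kI$, we have $0\le g\le1$ and $\sum_mg(m)=s$.

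Replacing the signs by standard Gaussians can only increase the moment generating function. For $y^2\le\frac12$, this gives
$$\mathbb E_{\zeta,\zeta'}e^{y\zeta^\top O\zeta'}\le\det(I-y^2O^\top O)^{-1/2}\le e^{y^2\|O\|_{\rm HS}^2}.$$
Average over the independent $m_j$, using $e^{zg}\le1+(e^z-1)g$. We obtain
$$\mathbb Ee^{\nu\langle u,u'\rangle}\le\exp\{(e^{2500y^2}-1)s/b\}\le e^{Cc^2}.$$
The theorem follows from (9). ∎

### 7.5 Proof of Theorem 6

**(i)** Use only the first rejection rule in (6), with $\lambda=(n\Delta_*)^{-2\beta}$ and $\mathbf K=n^{-1}\Pi[K_1(Z_i,Z_j)]_{i,j}\Pi$. This is a Gram test, and it has level $\alpha$ by (8).

Take $\delta'=\delta/1000$ and $\mu$ as in Lemma A.3. For large $C$ we have $\lambda\le\mu/W$. Since $\mathcal T_w\preceq W\mathcal T_1$,
$$\lambda(\mathcal T_1+\lambda)^{-1}\preceq\mu(\mathcal T_w+\mu)^{-1}.$$
Insert $\sqrt n$ times the population minimizer in the empirical version of (4). Together with (16), this gives $\mathbb E\,\mathbf u^\top G\mathbf u\le(1+n\delta')\|u\|^2$. Lemma A.2(i) gives $\mathbb E\operatorname{Tr}S\le d_\lambda(\mathcal T_1)$. So, with probability at least $1-\delta/2$,
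$$a\ge n\Delta/2,\qquad\mathbf u^\top S\mathbf u\ge a/4,\qquad\hat k\lesssim(n\Delta_*)^2.$$
Also $n\lambda\ge64$ by (14). The argument of Case 1 in Section 7.2 applies.

**(ii)** Let $A=n\Delta_{\rm fix}(W)$, and let $k\in[A^2,2A^2]$ be a power of two. Let $H$ be a $k\times k$ Hadamard matrix whose first row consists of ones. Take $R$ uniform on $\{1,\dots,k\}\times\{-1,1\}$. Put $\Xi(1)=1/W$ and spread the remaining mass equally over $2,\dots,k$. Define
$$\varphi((i,x),m)=\sqrt{\rho/\Xi(m)}\,H_{mi}\,x,\qquad\rho=4^{-\beta}\min\{1/W,k^{-\beta}\}.$$

These features are orthogonal and bounded by one. Each $\mathcal T_w$ is the direct sum of a rank-one operator of norm at most $4^{-\beta}$ and an operator of rank below $k$ and trace at most $2\rho k$. So (b) follows from (3), rescaled.

The function $u(i,x)=\sqrt\Delta\,x$ is an eigenfunction of $\mathcal T_w$ for $w=W\mathbf 1_{\{1\}}$, with eigenvalue $\rho W$. Since $(\rho W)^{2\theta}\asymp\min\{1,\Delta_{\rm fix}(W)\}$, it defines a member of $\mathcal P_\Delta$ for small $c$.

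The sampling kernel is $\rho k\,xx'\mathbf 1\{i=i'\}$. It is invariant under $(i,x)\mapsto(i,\zeta_ix)$ for every sign vector $\zeta$. A Gram test therefore has the same power at $u$ as at every $u_\zeta(i,x)=\sqrt\Delta\,\zeta_ix$. For uniform $\zeta$,
$$\mathbb Ee^{\nu\langle u_\zeta,u_{\zeta'}\rangle}\le e^{\nu^2\Delta^2/(2k)}\le e^{Cc^2},$$
and (9) applies.

**(iii)** Use the prior of Section 7.4 with $W'=\min\{W,n^{c_0}W_n\}$. The $Z_i$ have law $R$ for every $u$, so they are independent of $u$.

Since $E\preceq50T/b$ and $\mathbb ET=I$, the operator $\mathbb E[u\otimes u]$ is at most $2500\Delta/k$ times the identity on $\mathcal F$. Let $\Gamma=\mathbb E[\mathbf u\mathbf u^\top\mid Z]$. Separating its off-diagonal and diagonal entries, and using (15), gives
$$\mathbb E\|\Gamma\|_{\rm HS}^2\lesssim n^2\Delta^2/k+n\Delta^2/\sigma^2\lesssim c^2.$$

Condition on the $Z_i$ and on the test's randomness. We may take $H$ symmetric with zero diagonal. If $H=0$ the test accepts, so assume $\|H\|_{\rm HS}=1$. Write $q(\varepsilon)=\varepsilon^\top H\varepsilon$.

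For fair signs $\varepsilon^0$, the variable $q(\varepsilon^0)$ has mean $0$ and variance $2$. Bonami's lemma (O'Donnell, 2014) bounds the fourth moment of a quadratic polynomial in fair signs by $81$ times its squared second moment. Hölder's inequality then shows that the negative part of $q(\varepsilon^0)$ has mean at least $\sqrt2/18$. By the Cauchy–Schwarz inequality,
$$\mathbb P\{q(\varepsilon^0)<-0.03\}\ge10^{-3}.$$

Given $u$, couple $\varepsilon_i$ and $\varepsilon_i^0$, independently over $i$, so that they differ with probability $|u_i|/2$. With $\bar\varepsilon=\varepsilon-\mathbf u$,
$$q(\varepsilon)-q(\varepsilon^0)=\mathbf u^\top H\mathbf u+2\mathbf u^\top H\bar\varepsilon+(\bar\varepsilon-\varepsilon^0)^\top H(\bar\varepsilon+\varepsilon^0).$$
The first term has absolute mean at most $\operatorname{Tr}(|H|\Gamma)\le\|\Gamma\|_{\rm HS}$, where $|H|=(H^2)^{1/2}$. The other two have second moments at most $4\|\Gamma\|_{\rm HS}$ and $16\sup\|u\|_\infty$, the supremum being over the prior.

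These bounds, averaged over $Z$, tend to zero with $c$. For small $c$, the difference thus exceeds $0.03$ with probability at most $1/2000$. Hence $q(\varepsilon)<0\le h$ with probability at least $1/2000$. ∎

### 7.6 Proof of Theorem 7

There are $O(\log^2n)$ runs, so each has $\tau\asymp\log\log n$. The level follows from Theorem 1 and a union bound.

Let $A=n\Delta_*$. Choose the run with weight bound $\tilde W\in[W,2W)$ and $\lambda\asymp A^{-2\beta}\tau^{-2}$. If $\tilde w$ is admissible for $\tilde W$, then $\tilde w/2$ is dominated by a member of $\mathcal W$. Hence $d_\lambda(\mathcal T_{\tilde w})\le2\mathcal N(\lambda)$, and we may take $k\asymp\tau^2A^2$. By (14),
$$\sqrt{k\tau}+\tau\lesssim\tau^{3/2}A,\qquad\tau\lambda\Psi(k,\tilde W)\lesssim\Delta_*^{1/(2\theta)},$$
and $n\lambda$ exceeds a positive power of $n$. Theorem 2 applies. ∎

### 7.7 Proof of Theorem 8

**Upper bound.** Theorem 3(i) covers the first term of $\Delta_\gamma$. For the second, let $\Delta=Cn^{-2\theta\gamma/(2\theta\gamma+1)}\log n$. Use Lemma A.3 with $l=\lceil W/\mu\rceil$, and put $\mathbf K_p=\sum_jp_j\phi_j\phi_j^\top$. Lemma A.2(i), with $w^0=w$, gives $\mathbb E\,d_\mu(\mathbf K_p)\le2c_2\mu^{-1/\gamma}$.

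So there is an integer $q\asymp\mu^{-1/\gamma}$ such that, with probability at least $1-\delta/2$, the first three bounds in (10) hold and $2d_\mu(\mathbf K_p)\le q$. On this event, the eigenvalues of $\mathbf K_p$ after the first $q$ are at most $\mu$ and sum to at most $\mu q$.

Guruswami and Sinop (2012) show that every matrix has at most $2q$ columns whose span leaves a squared Hilbert–Schmidt residual at most twice that of its best rank-$q$ approximation. Apply this to the columns $\sqrt{p_j}\phi_j$, and let $U$ be the projection orthogonal to the selected ones. Then $\sum_jp_j\|U\phi_j\|^2\le2\mu q$.

By the Cauchy–Schwarz inequality, $U\mathbf h$ is a combination of the normalized vectors $U\phi_j$ whose coefficients have $\ell_1$-norm at most $\sqrt{2aq}$. Sampling $32q$ terms in proportion to the absolute coefficients (Maurey's argument) approximates $U\mathbf h$ with mean squared error at most $a/16$. Therefore $\mathbf u$ is within $\sqrt a/2$ of the span of some $r=34q$ features.

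Reject if the projection of $\varepsilon$ onto the span of some $r$ features has squared norm above $5[r\log(el)+\tau]$. By (8) and a union bound, this test has level $\alpha$. For the span just found, the coordinate of $\varepsilon$ along the projection of $\mathbf u$ has mean at least $\sqrt a/2$ and variance at most one. For large $C$, $n\Delta$ exceeds any prescribed multiple of $r\log(el)+\tau$. The power is then at least $1-\delta$.

**Lower bound.** Apply Lemma A.5 with $s=b=V=\lfloor n\Delta_\gamma\rfloor$, and let $\sigma^2=s^{2-2\beta}$. Let $\Xi$ put mass $\frac12$ on the zero feature and spread the rest equally over the $s^2$ features $\sigma f_{j,m}$. Condition (b) holds by (3). Put
$$\mu=\min\{\tfrac12s^{-2\beta}\min(s,W),\ s^{-\gamma}\}.$$
Give the active features weight $2s^{2\beta}\mu\le W$. Their total mass is $s^{2\beta-1}\mu\le1$. Put the remaining mass on the zero feature, which needs weight at most $2\le W$.

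Then $\mathcal T_w$ has $s$ nonzero eigenvalues, all equal to $\mu$, so $d_\lambda(\mathcal T_w)\le\lambda^{-1/\gamma}$ by (3). The definition of $s$ gives $\mu^{2\theta}\gtrsim s/n$. For $\Delta=c\Delta_\gamma$ with $c$ small, we have $\Delta\le\mu^{2\theta}\le1/s$. The prior therefore lies in $\mathcal P_\Delta^\gamma$, and Lemma A.5 and (9) apply. ∎

## A Technical results

**Lemma A.1 (Design).** *Let $T_0$ and all members of a convex set $\mathcal C$ be positive operators of trace at most one. For $T\in\mathcal C$, put $q=1+d_\lambda(T_0+T)$. Whenever some $T'\in\mathcal C$ satisfies $\operatorname{Tr}[T'(T_0+T+\lambda)^{-1}]>2q$, replace $T$ by $T+(T'-T)/(4q)$. This process stops after at most $30/\lambda$ updates.*

*Proof.* The potential $\log\det(I+(T_0+T)/\lambda)$ lies in $[0,2/\lambda]$. In infinite dimensions it is a Fredholm determinant. Put $U=(T_0+T+\lambda)^{-1/2}$, $E=UTU$, $E'=UT'U$ and $h=1/(4q)$. Then $0\preceq E\preceq I$, $\operatorname{Tr}E\le q$ and $\operatorname{Tr}E'>2q$.

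We have $(I-hE)^{-1}\succeq I$, and $\det(I+X)\ge1+\operatorname{Tr}X$ for $X\succeq0$. An update therefore raises the potential by
$$\log\det(I-hE+hE')\ge\log\det(I-hE)+\log(1+h\operatorname{Tr}E')\ge-\tfrac13+\log\tfrac32>\tfrac1{15}.\qquad∎$$

**Lemma A.2 (Empirical effective dimension).**

*(i) For $w^0\in\mathcal W$, put $\mathbf M=\int\phi\phi^\top w^0\,d\Xi$ and*
$$\ell(\omega)=\langle\bar\varphi_\omega,(\mathcal T_{w^0}+\lambda)^{-1}\bar\varphi_\omega\rangle,\qquad\hat\ell(\omega)=\phi(\omega)^\top(\mathbf M+\lambda)^{-1}\phi(\omega).$$
*Then $\mathbb E\hat\ell(\omega)\le\ell(\omega)$. Moreover, for all $q_j\ge0$,*
$$d_\lambda\Big(\sum_jq_j\phi_j\phi_j^\top\Big)\le\sum_jq_j\hat\ell(\omega_j)+\int\hat\ell\,w^0\,d\Xi.$$

*(ii) If $k\ge1+\mathcal N(\lambda)$ and $n\lambda\ge64\log(eW)$, then $\mathbb E\hat k\le25k$.*

*Proof.* (i) Apply (4) to $\mathcal T_{w^0}$ and $\bar\varphi_\omega$. Let $g$ be the minimizer and $r$ the residual function. Then $\ell(\omega)=\|g\|^2+\|r\|^2/\lambda$, where $\|g\|$ is the norm in $L^2(w^0\,d\Xi)$. Using the same $g$ in the empirical problem, and that $\Pi$ is a contraction, gives
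$$\hat\ell(\omega)\le\|g\|^2+\sum_{i\le n}\frac{r(Z_i)^2}{n\lambda}.$$
Taking expectations proves the first claim. The second follows from
$$d_\lambda(X)\le d_\lambda(X+\mathbf M)\le\operatorname{Tr}[(X+\mathbf M)(\mathbf M+\lambda)^{-1}],\qquad X\succeq0.$$

(ii) Lemma A.1 with $T_0=0$ provides $w^0$ such that $\int\ell w\,d\Xi\le2k$ for all $w\in\mathcal W$. Let $\Omega_1=\{\ell>2k\}$. Its normalized indicator cannot belong to $\mathcal W$, so $\Xi(\Omega_1)<1/W$. Thus $W\mathbf 1_{\Omega_1}$ is dominated by a member of $\mathcal W$, and
$$W\int_{\Omega_1}\mathbb E\hat\ell\,d\Xi\le2k.$$

For $\omega\notin\Omega_1$, we have $r^2\le(2+2\|g\|)^2\le24k$. The independent summands in the bound for $\hat\ell(\omega)$ therefore lie in $[0,U]$, where $U=k/\log(eW)$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{\hat\ell(\omega)/U}\le e^{4k/U}$. Hence
$$\mathbb E(\hat\ell(\omega)-5k)_+\le Ue^{-k/U}\le k/W.$$
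Combining the two sets gives $W\,\mathbb E\int(\hat\ell-5k)_+\,d\Xi\le3k$.

Simultaneously for all $v\in\mathcal V$,
$$\sum_jv_j\hat\ell(\omega_j)\le5k+\frac Wl\sum_j(\hat\ell(\omega_j)-5k)_+.$$
The function $\hat\ell$ is independent of the sampled features, so the right side has mean at most $8k$. Apply (i) with $q_j=1/l+v_j$, where $v$ is the output of Step 1. This gives $\mathbb E\hat k\le1+16k+2k\le25k$. ∎

**Lemma A.3 (Approximation by reweighted features).** *Assume (a) and (c). For $0<\delta'<1$, put $\mu=\frac{\delta'}2\big(\delta'\Delta/(2c_1^2)\big)^{1/(2\theta)}$. Then*
$$\mu\langle u,(\mathcal T_w+\mu)^{-1}u\rangle\le\delta'\|u\|^2. \tag{16}$$
*Suppose also that $l\ge W/\mu$. There is a function $g$ such that, with $p_j=w(\omega_j)/l$, $g_j=g(\omega_j)$ and $\mathbf h=\sqrt n\sum_jp_jg_j\phi_j$,*
$$\mathbb E\Big[\|\mathbf u-\mathbf h\|^2+n\mu\sum_jp_jg_j^2\Big]\le(1+2n\delta')\|u\|^2. \tag{17}$$

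*Proof.* Eigenvalues of $\mathcal T_w$ above $2\mu/\delta'$ contribute at most $\delta'\|u\|^2/2$ to the left side of (16). The others contribute at most $c_1^2(2\mu/\delta')^{2\theta}=\delta'\Delta/2$.

By (4), there is $g$ such that $h=\int g\bar\varphi_\omega w\,d\Xi$ satisfies
$$\|u-h\|^2+\mu\int g^2w\,d\Xi\le\delta'\|u\|^2.$$
The function $h_l=\sum_jp_jg_j\bar\varphi_{\omega_j}$ has mean $h$, and
$$\mathbb E\|h_l-h\|^2\le\frac Wl\int g^2w\,d\Xi\le\mu\int g^2w\,d\Xi.$$
Finally, $\mathbf u-\mathbf h$ is the orthogonal sum of $(I-\Pi)\mathbf u$ and $\Pi((u-h_l)(Z_i))_{i\le n}$. Their mean squared norms are $\|u\|^2$ and at most $n\,\mathbb E\|u-h_l\|^2$, respectively. Since $\mathbb E\sum_jp_jg_j^2=\int g^2w\,d\Xi$, this proves (17). ∎

**Lemma A.4 (Variance after the pilot step).** *Let $b_j=\sigma_j^2/l$ and $B=\sum_jb_je_je_j^\top$. Then $B\preceq\lambda S$ and $\|B\|\le\lambda/4$. For convex differentiable functions $\psi_j$, conditionally on the $Z_i$ and the features,*
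$$\operatorname{Var}\sum_jb_j\psi_j(e_j^\top\varepsilon)\le\lambda^2\hat k\,\max_j\mathbb E\,\psi_j'(e_j^\top\varepsilon)^2.$$

*Proof.* We have $B=G\mathbf K_0G\preceq G\mathbf KG=\lambda S(I-S)$. This gives the first two claims, and also $\sum_jb_j=\operatorname{Tr}B\le\lambda\hat k$.

Call the sum $f(\varepsilon)$, and let $\varepsilon^{(i)}$ be $\varepsilon$ with coordinate $i$ resampled. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and the convexity of $f$ give
$$\operatorname{Var}f\le\sum_i\mathbb E\big(f(\varepsilon)-f(\varepsilon^{(i)})\big)_+^2\le4\,\mathbb E\|\nabla f\|^2.$$
For a unit vector $y$, the Cauchy–Schwarz inequality gives
$$(y^\top\nabla f)^2\le(y^\top By)\sum_jb_j\psi_j'(e_j^\top\varepsilon)^2.$$
The result follows from the bounds on $\|B\|$ and $\sum_jb_j$. ∎

**Lemma A.5 (A sparse superposition prior).** *Let $s,b,V$ be positive integers and $k=sb$. Suppose that $b\le4\Psi(k,V)$ and $\rho:=\nu\Delta/\sqrt k\le\frac14$. There are a finite probability space and mean-zero $\pm1$-valued functions $f_{j,m}$, for $j\le s$ and $m\le V$, with the following properties. They span at most $k$ dimensions, and functions with different $j$ are orthogonal. If the $m_j$ are independent and uniform and the $\zeta_j$ are independent fair signs, then*
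$$u=\sqrt{\Delta/s}\,\sum_{j\le s}\zeta_jf_{j,m_j}$$
*satisfies $\|u\|^2=\Delta$, $\|u\|_\infty^2\le s\Delta$ and $\mathbb Ee^{\nu\langle u,u'\rangle}\le e^{5\rho^2}$.*

*Proof.* Take the uniform distribution on $\{1,\dots,b\}\times\{-1,1\}^s$. For $\chi_1,\dots,\chi_V\in\{-1,1\}^b$, set $f_{j,m}(i,x)=\chi_{m,i}\,x_j$. Only the last claim needs proof. With $y=\rho/\sqrt k$,
$$\mathbb Ee^{\nu\langle u,u'\rangle}=\Big[V^{-2}\sum_{m,m'}\cosh(y\,\chi_m^\top\chi_{m'})\Big]^s.$$
Average over independent uniform $\chi_m$. Some choice of them makes the bracket at most
$$1+\frac{\cosh(yb)-1}V+\big(e^{y^2b/2}-1\big).$$
The last term is at most $y^2b=\rho^2/s$. By assumption, $yb\le4\rho\log(1+V/\sqrt k)$. Since $4\rho\le1$, this gives $e^{yb}-1\le4\rho V/\sqrt k$. Using $\cosh z-1\le z(e^z-1)$, the middle term is at most $4\rho^2/s$. The bracket is therefore at most $1+5\rho^2/s$, and the claim follows. ∎
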